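\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\hmu}{\hat{\mu}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Contraction Theorem for Value Iteration in Mean-field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anahtarci, Kariksiz and Saldi introduced a value iteration operator for discrete-time mean-field games on Polish spaces. Under Lipschitz, strong convexity, drift and smallness conditions, together with a minorization condition for the average cost, they showed that it is a contraction and that its fixed points give mean-field equilibria. We give one short proof of these results for the discounted cost and the average cost, with the same hypotheses and the same constants. It needs no optimal couplings, no measurable selection and no theorem on Markov decision processes. Under these hypotheses we also show that the iteration converges in the metric of the contraction if and only if two consecutive state-measures are at finite Wasserstein distance. An example shows that this condition can fail for every initial point.
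\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In this paper, we simplify the analysis of the value iteration algorithm of Anahtarci, Kariksiz and Saldi \cite{AKS20}. The algorithm iterates a mean-field equilibrium (MFE) operator, which updates a $Q$-function and a state-measure together. The main result of \cite{AKS20} is that, under the regularity and smallness conditions recalled in Assumptions~\ref{as1} and~\ref{as2} below, this operator is a contraction with an explicit constant and a fixed point yields an equilibrium. It is proved there once for the discounted cost and once more for the average cost.

Mean-field games go back to Huang, Malham\'e and Caines \cite{HMC06} and to Lasry and Lions \cite{LL07}. Existence theorems in discrete time can be found in \cite{SBR18} for the discounted cost and in \cite{Wie20} for the average cost. Several papers have since developed the contraction method of \cite{AKS20}. Reference \cite{AKS23} treats finite state spaces, with an operator that solves a control problem at each step. In \cite{AS23}, Ayd{\i}n and Saldi weaken the smallness condition for the discounted cost on Polish spaces by rescaling the $Q$-functions, and they refer to the proof in \cite{AKS20} for the details of the underlying estimates. Reference \cite{AB26} considers finite regularized games with several populations, and \cite{ASAK26} considers entropy-regularized games with average reward.

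On Polish spaces, the only proof known to us is that of \cite{AKS20}, with its adaptation in \cite{AS23}. It calls on outside theory at two points. To estimate the update of the state-measure, it takes an optimal coupling of two state-measures, selects optimal couplings of the transition probabilities measurably in the pair of states, and composes them. To pass from a fixed point to an equilibrium, it quotes the optimality theory of Markov decision processes, with a different theorem for each criterion.

We remove both steps. For the first, we apply the transition probability to a Lipschitz test function. The inequality that controls the $Q$-function then controls the state-measure too. For the second, we observe that at a fixed point the greedy policy minimizes a single nonnegative series, and that optimality for either criterion follows by integrating this series. The two criteria thus share one operator and one proof, up to the last few lines. Theorems~\ref{thm:contraction} and~\ref{thm:equilibrium} below recover \cite[Theorems~1--4]{AKS20} in full. Beyond basic calculus and measure theory, their proofs use only the Kantorovich--Rubinstein formula, which is also used in \cite{AKS20}.

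The devices we combine are classical. The link between Wasserstein contraction and the action of a kernel on Lipschitz functions belongs to the line of work begun by Dobrushin \cite{Dob70}; see Ollivier \cite{Oll09}, and Hinderer \cite{Hin05} for value functions. Subtracting a minorizing measure, as is done in \cite{AKS20}, is a standard way to handle average costs \cite{Ros68,Veg03}. The series for the invariant measure is familiar from regeneration theory \cite{Num84}. Lemma~\ref{lem:min} is the perturbation argument of \cite{AKS20}, in the form used in \cite{AKS23}, which allows minimizers on the boundary of the action space.

One assertion of \cite{AKS20} needs a qualification. Convergence of the algorithm is inferred there from the Banach Fixed Point Theorem, but the Wasserstein distance can be infinite when the state space is unbounded. Theorem~\ref{thm:convergence} gives the exact condition for convergence. It holds for bounded state spaces and, more generally, when the initial state-measure and the transition probabilities have finite first moments. Example~\ref{ex} shows that the hypotheses of \cite{AKS20} alone do not guarantee a fixed point.

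Section~\ref{sec:model} recalls the model and the regularity assumptions. Section~\ref{sec:vi} proves the contraction property, derives the convergence criterion and constructs the equilibrium. Section~\ref{sec:conc} concludes. Statements in \cite{AKS20} are cited from its arXiv version.

\smallskip
\noindent\textbf{Notation.}
We write $\cP(\mathsf E)$ for the Borel probability measures on a metric space $\mathsf E$, with the Borel $\sigma$-algebra of the weak topology, and $\nu g$ for $\int g\,d\nu$. For a nonnegative kernel $R$, we put $Rg(x)=\int g(y)R(dy|x)$ and $\nu R=\int R(\cdot|x)\nu(dx)$, and $R^t$ is the $t$-th iterate. The Lipschitz constant of $g$ is $\|g\|_{\Lip}$.

\section{Mean-field games and mean-field equilibria}\label{sec:model}

The state space $(\sX,d_{\sX})$ is a complete separable metric space, and the action space $\sA$ is a nonempty compact subset of the Euclidean space $(\R^d,\|\cdot\|)$. The transition probability $p:\sX\times\sA\times\cP(\sX)\to\cP(\sX)$ and the one-stage cost $c:\sX\times\sA\times\cP(\sX)\to[0,\infty)$ are measurable. We write
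\[
pg(x,a,\mu)\coloneqq\int_{\sX} g(y)\,p(dy|x,a,\mu).
\]
The set $\Pi$ of policies consists of the measurable maps $\pi:\sX\to\cP(\sA)$. Given $\pi\in\Pi$ and a state-measure $\mu\in\cP(\sX)$, let
\[
x(0)\sim\mu,\qquad a(t)\sim\pi(\cdot|x(t)),\qquad x(t+1)\sim p(\cdot|x(t),a(t),\mu).
\]
The discounted cost, with $\beta\in(0,1)$, and the average cost are
\begin{align*}
J_\mu(\pi)&=\sum_{t=0}^{\infty}\beta^t\,E^\pi\bigl[c(x(t),a(t),\mu)\bigr],\\
V_\mu(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E^\pi\bigl[c(x(t),a(t),\mu)\bigr].
\end{align*}

\begin{definition}
We call $(\pi_*,\mu_*)\in\Pi\times\cP(\sX)$ a \emph{mean-field equilibrium} for the discounted (respectively, average) cost if $\pi_*$ minimizes $J_{\mu_*}$ (respectively, $V_{\mu_*}$) over $\Pi$ and
\begin{equation}\label{eq:consistent}
\mu_*=\int_{\sX\times\sA}p(\cdot|x,a,\mu_*)\,\pi_*(da|x)\,\mu_*(dx).
\end{equation}
\end{definition}

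Let $W_1$ be the Wasserstein distance of order $1$. The Kantorovich--Rubinstein formula \cite[Theorem~1.14]{Vil03} states that, for all $\mu,\nu\in\cP(\sX)$,
\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\bigl\{\mu g-\nu g:\ g\text{ bounded},\ \|g\|_{\Lip}\le1\bigr\}\in[0,\infty].
\end{equation}
By truncation, $|\mu g-\nu g|\le\|g\|_{\Lip}W_1(\mu,\nu)$ for every Lipschitz $g$ that is integrable under both measures. An upper bound that involves an infinite distance is regarded as void. We denote by $\cP_1(\sX)$ the set of measures with a finite first moment, that is, at finite distance from a point mass.

Fix a continuous weight $w:\sX\times\sA\to[1,\infty)$ and put $w_{\max}(x)=\max_a w(x,a)$. For functions $Q$ on $\sX\times\sA$ and $v$ on $\sX$, let
\[
Q_{\min}(x)=\inf_a Q(x,a),\qquad \|Q\|_w=\sup\frac{|Q|}{w},\qquad \|v\|_{w_{\max}}=\sup\frac{|v|}{w_{\max}}.
\]
We encode the criterion in a number $\xi$ and a measure $\lambda$ on $\sX$:
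\begin{itemize}
\item for the discounted cost, $\xi=\beta$ and $\lambda=0$;
\item for the average cost, $\xi=1$ and $\lambda$ is a sub-probability measure.
\end{itemize}

\begin{assumption}\label{as1}
There are constants $L_1,L_2,K_1,K_2,K_F,M\ge0$ and $\alpha,\rho>0$, with $\xi\alpha<1$ and $\xi K_2<1$, such that the following hold for all values of the variables.
\begin{itemize}
\item[(a)] The cost satisfies
\begin{align*}
\|c(\cdot,\cdot,\mu)-c(\cdot,\cdot,\hmu)\|_w&\le L_1W_1(\mu,\hmu),\\
|c(x,a,\mu)-c(y,a,\mu)|&\le L_2\,d_{\sX}(x,y).
\end{align*}
\item[(b)] The transition probability satisfies
\begin{align*}
W_1\bigl(p(\cdot|x,a,\mu),p(\cdot|x,\hat a,\hmu)\bigr)&\le K_1\bigl(\|a-\hat a\|+W_1(\mu,\hmu)\bigr),\\
W_1\bigl(p(\cdot|x,a,\mu),p(\cdot|y,\hat a,\mu)\bigr)&\le K_2\bigl(d_{\sX}(x,y)+\|a-\hat a\|\bigr).
\end{align*}
\item[(c)] The set $\sA$ is convex.
\item[(d)] We have $c(x,a,\mu)\le Mw(x,a)$, $\ p(\cdot|x,a,\mu)\ge\lambda$, and
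\[
pw_{\max}(x,a,\mu)\le\alpha\,w(x,a)+b,\qquad\text{where } b=\lambda w_{\max}<\infty.
\]
\item[(e)] Put $m=M/(1-\xi\alpha)$ and $\ell=L_2/(1-\xi K_2)$, and let $\cF$ be the set of functions $v$ with $0\le v\le m\,w_{\max}$ and $\|v\|_{\Lip}\le\ell$. For $v\in\cF$, the function
\[
F(x,v,\mu,a)\coloneqq c(x,a,\mu)+\xi\,pv(x,a,\mu)
\]
is differentiable in $a$, and $\phi=F(x,v,\mu,\cdot)$ is $\rho$-strongly convex:
\begin{equation}\label{eq:convex}
\phi(\hat a)\ge\phi(a)+\nabla\phi(a)\cdot(\hat a-a)+\tfrac{\rho}{2}\|\hat a-a\|^2.
\end{equation}
For $v,\hat v\in\cF$, the gradient in $a$ satisfies
\begin{multline*}
\|\nabla F(x,v,\mu,a)-\nabla F(y,\hat v,\hmu,a)\|\\
\le K_F\bigl(d_{\sX}(x,y)+\|v-\hat v\|_{w_{\max}}+W_1(\mu,\hmu)\bigr).
\end{multline*}
\end{itemize}
\end{assumption}

These are the regularity conditions of \cite{AKS20}, where $\xi\alpha<1$ and $\xi K_2<1$ are implicit in the definition of $\cF$. That paper also assumes that $c$ is continuous and $p$ is weakly continuous, which we do not need.

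\begin{remark}
For the average cost, $b=\lambda w_{\max}$ is the normalization made in \cite[Remark~1]{AKS20} and used in the proofs there. Reaching it may change $w$ and $\alpha$, and all constants must refer to the normalized pair. To see why, let $\sX$ be a point, $\sA=[0,1]$, $c=a^2$, $w=1$ and $\lambda(\sX)=1/4$. The unnormalized choice $\alpha=b=1/2$ would give $k=1/2$ below, whereas the MFE operator multiplies the difference of two constant $Q$-functions by $3/4$.
\end{remark}

\section{Value Iteration Algorithm}\label{sec:vi}

Put $\theta=K_F/\rho$. Throughout this section, Assumption~\ref{as1} and the following smallness condition of \cite{AKS20} are in force.

\begin{assumption}\label{as2}
$k\coloneqq\max\bigl\{\xi\alpha+\theta K_1,\ L_1+\xi\ell K_1+(1+\theta)K_1+K_2+\theta\bigr\}<1$.
\end{assumption}

We use the dynamics through two inequalities. First, by Assumption~\ref{as1}-(d), the kernel $q\coloneqq\xi p-\lambda$ is nonnegative and
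\begin{equation}\label{eq:drift}
qw_{\max}(x,a,\mu)\le\xi\alpha\,w(x,a).
\end{equation}
Second, Assumption~\ref{as1}-(b), applied through the intermediate point $(y,a,\mu)$, gives
\begin{multline}\label{eq:lip}
|pg(x,a,\mu)-pg(y,\hat a,\hmu)|\\
\le\|g\|_{\Lip}\bigl(K_2\,d_{\sX}(x,y)+K_1\|a-\hat a\|+K_1W_1(\mu,\hmu)\bigr)
\end{multline}
for every Lipschitz $g$ for which both integrals are finite. This covers bounded Lipschitz $g$ and all $g\in\cF$.

\subsection{The MFE Operator}\label{sec:operator}

Let $\cC$ be the set of measurable $Q$ with $0\le Q\le mw$ and $\|Q_{\min}\|_{\Lip}\le\ell$. For $z=(Q,\mu)$ and $\hat z=(\hat Q,\hmu)$ in $\cC\times\cP(\sX)$, put
\[
D(z,\hat z)\coloneqq\|Q-\hat Q\|_w+W_1(\mu,\hmu)\in[0,\infty].
\]
We abbreviate $v=Q_{\min}$ and $\hat v=\hat Q_{\min}$. Both belong to $\cF$. Since two infima differ by at most the supremum of the absolute difference,
\begin{equation}\label{eq:inf}
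|v-\hat v|\le\|Q-\hat Q\|_w\,w_{\max}.
\end{equation}
The function $F(x,v,\mu,\cdot)$ is continuous and strongly convex on the compact convex set $\sA$, so it has a unique minimizer $f(x,z)$.

\begin{lemma}\label{lem:min}
$\|f(x,z)-f(y,\hat z)\|\le\theta\bigl(d_{\sX}(x,y)+D(z,\hat z)\bigr)$.
\end{lemma}

\begin{proof}
Let $a$ minimize $\phi=F(x,v,\mu,\cdot)$, let $\hat a$ minimize $\hat\phi=F(y,\hat v,\hmu,\cdot)$, and put $r=\hat a-a$. Minimality along the segment $[a,\hat a]\subset\sA$ gives $\nabla\hat\phi(\hat a)\cdot r\le0\le\nabla\phi(a)\cdot r$. Adding \eqref{eq:convex} for $\hat\phi$ to the same inequality with $a$ and $\hat a$ exchanged, we obtain
\[
\rho\|r\|^2\le\bigl(\nabla\hat\phi(\hat a)-\nabla\hat\phi(a)\bigr)\cdot r\le\bigl(\nabla\phi(a)-\nabla\hat\phi(a)\bigr)\cdot r.
\]
By Assumption~\ref{as1}-(e) and \eqref{eq:inf}, the right side is at most $K_F\bigl(d_{\sX}(x,y)+D(z,\hat z)\bigr)\|r\|$.
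\end{proof}

In particular, $f(\cdot,z)$ is Lipschitz, hence measurable. We can therefore define the MFE operator $H=(H_1,H_2)$ by
\begin{align*}
H_1(z)(x,a)&\coloneqq c(x,a,\mu)+qv(x,a,\mu)=F(x,v,\mu,a)-\lambda v,\\
H_2(z)&\coloneqq\int_{\sX}p(\cdot|x,f(x,z),\mu)\,\mu(dx).
\end{align*}
As $\lambda v$ is a finite constant, $f(x,z)$ is also the unique minimizer of $H_1(z)(x,\cdot)$. For the discounted cost, $H$, $\cC$ and $k$ are the objects so named in \cite{AKS20}. For the average cost, they are called $L$, $\mathcal M$ and $\kappa$ there.

\begin{theorem}\label{thm:contraction}
Under Assumptions~\ref{as1} and~\ref{as2}, for either criterion, $H$ maps $\cC\times\cP(\sX)$ into itself and $D(H(z),H(\hat z))\le k\,D(z,\hat z)$ for all $z,\hat z$.
\end{theorem}

\begin{proof}
By \eqref{eq:drift}, $0\le H_1(z)\le(M+\xi\alpha m)w=mw$. By Assumption~\ref{as1}-(a) and \eqref{eq:lip}, each function $H_1(z)(\cdot,a)$ is Lipschitz with constant $L_2+\xi K_2\ell=\ell$, and so is their infimum. Hence $H_1(z)\in\cC$.

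Put $\Delta=\|Q-\hat Q\|_w$ and $W=W_1(\mu,\hmu)$, which we may assume to be finite. Suppressing $(x,a)$, we have
\[
H_1(z)-H_1(\hat z)=\bigl[c(\mu)-c(\hmu)\bigr]+q(v-\hat v)(\mu)+\xi\bigl[p\hat v(\mu)-p\hat v(\hmu)\bigr].
\]
We bound the first term by Assumption~\ref{as1}-(a), the second by \eqref{eq:inf} and \eqref{eq:drift}, and the third by \eqref{eq:lip}. Since $w\ge1$, this gives
\begin{equation}\label{eq:H1}
\|H_1(z)-H_1(\hat z)\|_w\le L_1W+\xi\alpha\Delta+\xi\ell K_1W.
\end{equation}

Now let $g$ be bounded with $\|g\|_{\Lip}\le1$, and put $G_z(x)=pg(x,f(x,z),\mu)$, so that $H_2(z)g=\mu G_z$. By \eqref{eq:lip} and Lemma~\ref{lem:min},
\[
|G_z(x)-G_{\hat z}(y)|\le(K_2+\theta K_1)\,d_{\sX}(x,y)+\theta K_1\Delta+(1+\theta)K_1W.
\]
The case $\hat z=z$ bounds $\|G_z\|_{\Lip}$, and the case $y=x$ bounds $\sup|G_z-G_{\hat z}|$. Therefore
\begin{align}
H_2(z)g-H_2(\hat z)g&=(\mu G_z-\hmu G_z)+\hmu(G_z-G_{\hat z})\nonumber\\
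&\le(K_2+\theta K_1)W+\theta K_1\Delta+(1+\theta)K_1W.\label{eq:H2}
\end{align}
Take the supremum over $g$ and add \eqref{eq:H1}. The coefficient of $\Delta$ is $\xi\alpha+\theta K_1$, and that of $W$ is $L_1+\xi\ell K_1+(1+\theta)K_1+K_2+\theta K_1$. Both are at most $k$, because $K_1\le k<1$.
\end{proof}

\subsection{Convergence of the Algorithm}\label{sec:convergence}

Algorithm~\ref{alg} is the iteration of \cite{AKS20}. Its convergence is decided by Banach's argument, in the version for distances that may be infinite \cite{DM68}, which we write out.

\begin{algorithm}[h!]
\caption{Value iteration for either criterion}\label{alg}
\begin{algorithmic}
\STATE Choose $z_0=(Q_0,\mu_0)\in\cC\times\cP(\sX)$
\FOR{$n=0,1,2,\dots$}
\STATE $z_{n+1}=(Q_{n+1},\mu_{n+1})\coloneqq H(z_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convergence}
Let Assumptions~\ref{as1} and~\ref{as2} hold.
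\begin{itemize}
\item[(i)] The sequence $(z_n)$ converges in $D$ if and only if $W_1(\mu_j,\mu_{j+1})<\infty$ for some $j$. In that case its limit $z_*$ is a fixed point of $H$, and
\begin{equation}\label{eq:rate}
D(z_n,z_*)\le\frac{k^{\,n-j}}{1-k}\,D(z_j,z_{j+1}),\qquad n\ge j.
\end{equation}
\item[(ii)] Suppose that $p(\cdot|x,a,\mu)\in\cP_1(\sX)$ whenever $\mu\in\cP_1(\sX)$, as is the case when $d_{\sX}$ is bounded. Then $H$ has exactly one fixed point $z_*$ in $\cC\times\cP_1(\sX)$. For every $z_0$ in this set, $D(z_0,z_1)<\infty$ and \eqref{eq:rate} holds with $j=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The condition is necessary because a convergent sequence is Cauchy. Suppose that it holds. Then $D(z_j,z_{j+1})<\infty$, and by Theorem~\ref{thm:contraction} the right side of \eqref{eq:rate} bounds $D(z_n,z_i)$ for all $i\ge n\ge j$. Thus $(Q_n)$ converges in $w$-norm, and its limit $Q_*$ lies in $\cC$ because $Q_n$ and $Q_{n,\min}$ converge pointwise to $Q_*$ and $Q_{*,\min}$.

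The bounded Lipschitz metric $\sup\{\mu g-\nu g:\sup|g|+\|g\|_{\Lip}\le1\}$ is complete on $\cP(\sX)$ \cite[Corollary~11.5.5]{Dud02} and is at most $W_1$. So there is $\mu_*\in\cP(\sX)$ with $\mu_ig\to\mu_*g$ for all bounded Lipschitz $g$. By \eqref{eq:KR}, $W_1(\mu_n,\mu_*)\le\liminf_iW_1(\mu_n,\mu_i)$, which proves \eqref{eq:rate} for $z_*=(Q_*,\mu_*)$. Finally,
\[
D(H(z_*),z_*)\le kD(z_*,z_n)+D(z_{n+1},z_*)\to0.
\]

(ii) Let $\mu_0\in\cP_1(\sX)$ and $g=d_{\sX}(\cdot,x_0)$ for some $x_0\in\sX$. The function $G(x)=pg(x,f(x,z_0),\mu_0)$ is finite, and it is Lipschitz by \eqref{eq:lip} and Lemma~\ref{lem:min}. Hence $\mu_1g=\mu_0G<\infty$, and so $W_1(\mu_0,\mu_1)<\infty$. By (i), the limit $\mu_*$ is at finite distance from $\mu_0$ and thus lies in $\cP_1(\sX)$. Two fixed points in $\cC\times\cP_1(\sX)$ are at finite distance, so they coincide by Theorem~\ref{thm:contraction}.
\end{proof}

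\subsection{Equilibrium for the Discounted Cost and the Average Cost}\label{sec:equilibrium}

It remains to turn a fixed point into an equilibrium. No moment condition is needed for this step.

\begin{theorem}\label{thm:equilibrium}
Let Assumptions~\ref{as1} and~\ref{as2} hold for one of the two criteria, and let $z_*=(Q_*,\mu_*)\in\cC\times\cP(\sX)$ be a fixed point of $H$. Put $f^*(x)=\argmin_{a\in\sA}Q_*(x,a)$ and $\pi_*(\cdot|x)=\delta_{f^*(x)}$. Then $(\pi_*,\mu_*)$ is a mean-field equilibrium for that criterion.
\end{theorem}

\begin{proof}
Since $Q_*=H_1(z_*)$, we have $f^*=f(\cdot,z_*)$. Hence $\pi_*\in\Pi$, and the equation $\mu_*=H_2(z_*)$ is \eqref{eq:consistent}.

For $\pi\in\Pi$, let $c_\pi(x)$ and $q_\pi(\cdot|x)$ be the averages of $c(x,a,\mu_*)$ and $q(\cdot|x,a,\mu_*)$ under $\pi(da|x)$. Put $v=Q_{*,\min}$. Averaging the inequality $v(x)\le Q_*(x,a)=H_1(z_*)(x,a)$ gives $v\le c_\pi+q_\pi v$, with equality for $\pi=\pi_*$. We iterate this relation. By \eqref{eq:drift}, the remainder satisfies $0\le q_\pi^tv\le m(\xi\alpha)^tw_{\max}\to0$ pointwise. Thus
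\begin{equation}\label{eq:series}
u_\pi\coloneqq\sum_{n=0}^\infty q_\pi^nc_\pi\ \ge\ v=u_{\pi_*}\qquad\text{for every }\pi\in\Pi.
\end{equation}
All terms below are nonnegative, so sums and integrals may be interchanged.

\emph{Discounted cost.} Here $q=\beta p$, so $J_{\mu_*}(\pi)=\mu_*u_\pi$. By \eqref{eq:series}, $\pi_*$ is optimal.

\emph{Average cost.} Here $p=\lambda+q$. The law $\nu_t$ of $x(t)$ under $\pi$ satisfies $\nu_0=\mu_*$ and $\nu_{t+1}=\lambda+\nu_tq_\pi$, that is,
\begin{equation}\label{eq:law}
\nu_t=\sum_{n=0}^{t-1}\lambda q_\pi^n+\mu_*q_\pi^t.
\end{equation}
Dropping the last term gives $\liminf_t\nu_tc_\pi\ge\lambda u_\pi$, and hence $V_{\mu_*}(\pi)\ge\lambda u_\pi$. The mass of the dropped term is $(1-\lambda(\sX))^t$. It tends to zero, since it equals $q_\pi^t1(x)\le\alpha^tw_{\max}(x)$ for any fixed $x$. For $\pi=\pi_*$ we have $\nu_t=\mu_*$ for all $t$, so \eqref{eq:law} yields $\mu_*=\sum_{n\ge0}\lambda q_{\pi_*}^n$. Therefore $V_{\mu_*}(\pi_*)=\mu_*c_{\pi_*}=\lambda u_{\pi_*}$, and $\pi_*$ is optimal by \eqref{eq:series}.
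\end{proof}

We end by showing that the finiteness condition in Theorem~\ref{thm:convergence} does not follow from the hypotheses of \cite{AKS20}, for either criterion.

\begin{example}\label{ex}
Let $\sX=[0,\infty)$, $\sA=[0,1]$, $c=a^2$ and $w=1$. Each $\mu\in\cP(\sX)$ is the image of Lebesgue measure on $(0,1)$ under a unique nonincreasing right-continuous function $s_\mu$, its upper quantile function. Recall that $W_1(\mu,\nu)=\int_0^1|s_\mu-s_\nu|\,du$, and that weak convergence of measures is equivalent to almost everywhere convergence of these functions. Let $p(\cdot|x,a,\mu)$ be the measure with upper quantile function
\[
u\longmapsto\mathbf 1_{\{u<1/2\}}\Bigl(u^{-2}+\tfrac14\,s_\mu(u/2)\Bigr).
\]
This measure does not depend on $(x,a)$, is weakly continuous in $\mu$, and dominates $\frac12\delta_0$. Moreover,
\[
W_1\bigl(p(\cdot|x,a,\mu),p(\cdot|x,a,\nu)\bigr)=\tfrac12\int_0^{1/4}|s_\mu-s_\nu|\,du\le\tfrac12W_1(\mu,\nu).
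\]
So we may take $L_1=L_2=K_2=K_F=0$, $K_1=\frac12$, $M=1$ and $\rho=2$. For the discounted cost, Assumptions~\ref{as1} and~\ref{as2} hold with $\alpha=1$ and $k=\max\{\beta,\frac12\}$. For the average cost, they hold with $\lambda=\frac12\delta_0$ and $\alpha=b=k=\frac12$.

If $\mu_*$ satisfied \eqref{eq:consistent}, the finite nonnegative function $h(u)=u^2s_{\mu_*}(u)$ would satisfy $h(u)=1+h(u/2)$ for all $u<\frac12$. Then $h(\frac14)\ge n$ for every $n$, which is impossible. Hence this game has no mean-field equilibrium, and $H$ has no fixed point.
\end{example}

\section{Conclusion}\label{sec:conc}

Under the hypotheses of \cite{AKS20}, we have proved the contraction property of the MFE operator and the equilibrium property of its fixed points for both cost criteria at once. The contraction follows from the drift bound \eqref{eq:drift}, the test function bound \eqref{eq:lip} and the stability of the minimizer. Optimality follows by integrating \eqref{eq:series} against $\mu_*$ for the discounted cost and against $\lambda$ for the average cost. The iteration converges geometrically as soon as two consecutive state-measures are at finite Wasserstein distance.

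\begin{thebibliography}{99}

\bibitem{ASAK26}
G.~Akbas, N.~Saldi, B.~Anahtarci, C.~D.~Kariksiz, Entropy-regularized mean-field games with average-reward criterion: span-seminorm contractions and model-free learning, arXiv:2610.15871 (2026).

\bibitem{AKS20}
B.~Anahtarci, C.~D.~Kariksiz, N.~Saldi, Value iteration algorithm for mean-field games, Systems Control Lett. 143 (2020) 104744; arXiv:1909.01758.

\bibitem{AKS23}
B.~Anahtarci, C.~D.~Kariksiz, N.~Saldi, Learning mean-field games with discounted and average costs, J. Mach. Learn. Res. 24 (17) (2023) 1--59; arXiv:1912.13309.

\bibitem{AB26}
U.~Ayd{\i}n, T.~Ba\c{s}ar, Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games, arXiv:2605.23906 (2026).

\bibitem{AS23}
U.~Ayd{\i}n, N.~Saldi, Robustness and approximation of discrete-time mean-field games under discounted cost criterion, arXiv:2310.10828 (2023).

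\bibitem{DM68}
J.~B.~Diaz, B.~Margolis, A fixed point theorem of the alternative, for contractions on a generalized complete metric space, Bull. Amer. Math. Soc. 74 (1968) 305--309.

\bibitem{Dob70}
R.~L.~Dobrushin, Prescribing a system of random variables by conditional distributions, Theory Probab. Appl. 15 (1970) 458--486.

\bibitem{Dud02}
R.~M.~Dudley, Real Analysis and Probability, Cambridge University Press, 2002.

\bibitem{Hin05}
K.~Hinderer, Lipschitz continuity of value functions in Markovian decision processes, Math. Methods Oper. Res. 62 (2005) 3--22.

\bibitem{HMC06}
M.~Huang, R.~P.~Malham\'e, P.~E.~Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006) 221--252.

\bibitem{LL07}
J.-M.~Lasry, P.-L.~Lions, Mean field games, Jpn. J. Math. 2 (2007) 229--260.

\bibitem{Num84}
E.~Nummelin, General Irreducible Markov Chains and Non-Negative Operators, Cambridge University Press, 1984.

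\bibitem{Oll09}
Y.~Ollivier, Ricci curvature of Markov chains on metric spaces, J. Funct. Anal. 256 (2009) 810--864.

\bibitem{Ros68}
S.~M.~Ross, Non-discounted denumerable Markovian decision models, Ann. Math. Statist. 39 (1968) 412--423.

\bibitem{SBR18}
N.~Saldi, T.~Ba\c{s}ar, M.~Raginsky, Markov--Nash equilibria in mean-field games with discounted cost, SIAM J. Control Optim. 56 (2018) 4256--4287.

\bibitem{Veg03}
O.~Vega-Amaya, The average cost optimality equation: a fixed point approach, Bol. Soc. Mat. Mexicana 9 (2003) 185--195.

\bibitem{Vil03}
C.~Villani, Topics in Optimal Transportation, American Mathematical Society, 2003.

\bibitem{Wie20}
P.~Wi\k{e}cek, Discrete-time ergodic mean-field games with average reward on compact spaces, Dyn. Games Appl. 10 (2020) 222--256.

\end{thebibliography}

\end{document}
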